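# A Short Proof of the Unbiasedness of Graphical Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphical least squares estimator (GLSE) of Aldahmani and Dai can be computed when there are fewer observations than covariates. Their main theorem says that it is unbiased, even conditionally on a separating block of covariates, if the two remaining blocks are independent and have linear means given that block. Here the errors have conditional mean zero, and the estimator and its mean are understood to exist. We give a proof without the original block matrix calculation: the GLSE is a signed sum of three correctly specified regressions, whose omitted variable terms cancel. The argument extends to decomposable graphs when the same hypotheses hold at every separator and the individual fits have finite means. An exact counterexample shows that the condition originally proposed for this extension is not sufficient.

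**Keywords:** graphical model, unbiased estimation, least squares, omitted variables

## 1. Introduction

Let $\boldsymbol y$ be a vector of $n$ responses and $\mathbf x$ a random $n\times v$ matrix of covariates, related by

$$\boldsymbol y=\mathbf x\boldsymbol\beta+\boldsymbol\epsilon,\qquad \mathbb E(\boldsymbol\epsilon\mid\mathbf x)=\mathbf 0. \tag{1}$$

If $n<v$, least squares on all the covariates has no unique solution. Aldahmani and Dai (2015, Theorem 1) showed that conditional independence and linear regressions among the covariates can still yield an unbiased estimator, the GLSE. It replaces $(\mathbf x'\mathbf x)^{-1}$ by the clique and separator formula from maximum likelihood estimation in decomposable Gaussian models (Lauritzen, 1996; Wiesel et al., 2010). The method was developed further by Aldahmani (2017) and Aldahmani et al. (2019).

The 2015 proof, which is the only one we have seen, multiplies this substitute inverse by $\mathbf x'\mathbf x$. It expands the product into three $3\times3$ block matrices, evaluates two differences of random cross-product blocks, and substitutes the results back.

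We instead ask what each of the three regressions in the GLSE estimates. Each is a correctly specified linear model in its own right, so least squares is unbiased for its coefficients, and all that remains is to add three constant vectors. The coefficients are given by the classical omitted variable formula (Cochran, 1938; see Cox, 2007), which we derive where it is needed. Combining fits on subsets of the covariates is also an established idea in data integration (for example, Cheng et al., 2023). The estimator and the theorem belong to Aldahmani and Dai. Our contribution is the shorter proof, together with a correction of their extension to general graphs.

Section 2.1 fixes notation, and Section 2.2 proves the theorem and its extension. Section 3 gives examples concerning the hypotheses, on which no proof depends. Section 4 concludes.

## 2. Method

### 2.1 Notations

For $D\subseteq V=\{1,\dots,v\}$, let $\mathbf x_D$ and $\boldsymbol\beta_D$ be the corresponding columns of $\mathbf x$ and entries of $\boldsymbol\beta$. The symbol $[\,\cdot\,]^\Gamma$ extends a vector indexed by $D$ to one indexed by $V$ by inserting zeros. The least squares *fit on $D$* is

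$$\hat{\boldsymbol\beta}(D)=\left[(\mathbf x_D'\mathbf x_D)^{-1}\mathbf x_D'\boldsymbol y\right]^\Gamma ,\qquad \hat{\boldsymbol\beta}(\emptyset)=\mathbf 0 .$$

Whenever a fit is used, the inverse defining it is assumed to exist almost surely. Conditioning on $\mathbf x_D$ in this formula gives the usual unbiasedness of least squares: for a constant vector $\boldsymbol\gamma$,

$$\mathbb E(\boldsymbol y\mid\mathbf x_D)=\mathbf x_D\boldsymbol\gamma
\quad\Longrightarrow\quad
\mathbb E\big(\hat{\boldsymbol\beta}(D)\mid\mathbf x_D\big)=[\boldsymbol\gamma]^\Gamma . \tag{2}$$

### 2.2 Unbiased Estimation via Three Regressions

**Condition 1** *The sets $A,B,C$ partition $V$, and $n>\max\{|A|+|B|,\,|B|+|C|\}$.*

In our notation the GLSE, equation (5) of Aldahmani and Dai (2015), is

$$\hat{\boldsymbol\beta}^s=\hat{\boldsymbol\beta}(A\cup B)+\hat{\boldsymbol\beta}(B\cup C)-\hat{\boldsymbol\beta}(B). \tag{3}$$

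**Condition 2** *Given $\mathbf x_B$, the blocks $\mathbf x_A$ and $\mathbf x_C$ are independent, with means $\mathbf x_B\mathbf r_{BA}$ and $\mathbf x_B\mathbf r_{BC}$ for constant matrices $\mathbf r_{BA}$ and $\mathbf r_{BC}$.*

**Theorem 1** (Aldahmani & Dai, 2015) *Let Conditions 1 and 2 hold in model (1), and let the mean of $\hat{\boldsymbol\beta}^s$ exist for every $\boldsymbol\beta$. Then*

$$\mathbb E(\hat{\boldsymbol\beta}^s)=\mathbb E(\hat{\boldsymbol\beta}^s\mid\mathbf x_B)=\boldsymbol\beta .$$

*Proof.* The estimator is linear in $\boldsymbol y$, so by first averaging over $\boldsymbol\epsilon$ we may take $\boldsymbol\epsilon=\mathbf 0$. Put $\boldsymbol a=\mathbf r_{BA}\boldsymbol\beta_A$ and $\boldsymbol c=\mathbf r_{BC}\boldsymbol\beta_C$. By Condition 2, the mean of $\mathbf x_A\boldsymbol\beta_A$ given $\mathbf x_B$ is $\mathbf x_B\boldsymbol a$, whether or not $\mathbf x_C$ is also given. The term $\mathbf x_C\boldsymbol\beta_C$ is symmetric. Hence

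$$\begin{aligned}
\mathbb E(\boldsymbol y\mid\mathbf x_{A\cup B})&=\mathbf x_A\boldsymbol\beta_A+\mathbf x_B(\boldsymbol\beta_B+\boldsymbol c),\\
\mathbb E(\boldsymbol y\mid\mathbf x_{B\cup C})&=\mathbf x_B(\boldsymbol\beta_B+\boldsymbol a)+\mathbf x_C\boldsymbol\beta_C,\\
\mathbb E(\boldsymbol y\mid\mathbf x_B)&=\mathbf x_B(\boldsymbol\beta_B+\boldsymbol a+\boldsymbol c).
\end{aligned} \tag{4}$$

Apply (2) to each line. All three sets contain $B$, so iterated expectation gives

$$\mathbb E(\hat{\boldsymbol\beta}^s\mid\mathbf x_B)=
\begin{pmatrix}\boldsymbol\beta_A\\ \boldsymbol\beta_B+\boldsymbol c\\ \mathbf 0\end{pmatrix}
+\begin{pmatrix}\mathbf 0\\ \boldsymbol\beta_B+\boldsymbol a\\ \boldsymbol\beta_C\end{pmatrix}
-\begin{pmatrix}\mathbf 0\\ \boldsymbol\beta_B+\boldsymbol a+\boldsymbol c\\ \mathbf 0\end{pmatrix}
=\boldsymbol\beta \tag{5}$$

(Remark 1 checks that the three means exist). Now average over $\mathbf x_B$. $\square$

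**Remark 1** Taking the three means separately needs no further moment assumption. Keep $\boldsymbol\epsilon=\mathbf 0$ and condition on $\mathbf x_B$. The fit on $B$ is a fixed linear function of $\boldsymbol y$, so it has a mean. If $\boldsymbol\beta_C=\mathbf 0$, the fit on $A\cup B$ is the constant $\boldsymbol\beta$, and the remaining fit has a mean by (3). The case $\boldsymbol\beta_A=\mathbf 0$ is symmetric, and the general case follows by linearity in $\boldsymbol\beta$.

**Remark 2** These are the hypotheses of the original proof. The original Condition 2 prints $\mathbb E(\boldsymbol\xi_C)=\mathbf 0$ for the residual $\boldsymbol\xi_C=\mathbf x_C-\mathbf x_B\mathbf r_{BC}$, and similarly for $A$. The display preceding equation (9) of that paper uses this as a mean given $\mathbf x_B$, as we do. Its equation (8) uses $\mathbb E(\boldsymbol\epsilon\mid\mathbf x)=\mathbf 0$ and takes the existence of the mean for granted. Section 3.1 shows that neither the conditional reading nor the existence assumption can be dropped. We use neither normality nor independence of the rows, so the proof also applies to centered data satisfying the hypotheses.

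#### 2.2.1 The General Decomposable Case

Let $C_1,\dots,C_q$ be the cliques of a decomposable graph $g$ on $V$, in a perfect ordering. Thus, with $H_k=C_1\cup\dots\cup C_k$, each separator $S_k=H_{k-1}\cap C_k$ lies in an earlier clique. The general GLSE is

$$\hat{\boldsymbol\beta}^g=\sum_{k=1}^q\hat{\boldsymbol\beta}(C_k)-\sum_{k=2}^q\hat{\boldsymbol\beta}(S_k). \tag{6}$$

**Condition 3** *Every clique has fewer than $n$ elements.*

**Condition 4** *For $k=2,\dots,q$, Condition 2 holds with $(A,B,C)=(H_{k-1}\setminus S_k,\ S_k,\ C_k\setminus S_k)$.*

For $q=2$ this is Condition 2. For $q>2$ it differs from Condition 4 of Aldahmani and Dai (2015), which requires a linear regression of $H_{k-1}\setminus S_k$ on $S_k$ only when $k=2$. Section 3.2 shows that their Proposition 1 fails under that condition.

**Proposition 1** *Let Conditions 3 and 4 hold in model (1), and let every fit in (6) have a finite mean. Then $\mathbb E(\hat{\boldsymbol\beta}^g)=\boldsymbol\beta$.*

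*Proof.* Write $\boldsymbol\gamma(D)$ for a constant vector, vanishing outside $D$, such that $\mathbb E(\boldsymbol y\mid\mathbf x_D)=\mathbf x\boldsymbol\gamma(D)$. Start with $\boldsymbol\gamma(H_q)=\boldsymbol\beta$. Once $\boldsymbol\gamma(H_k)$ is available, $\boldsymbol y$ obeys a model of the form (1) with covariates $\mathbf x_{H_k}$. By Condition 4, formulas (4) apply to this model. They supply $\boldsymbol\gamma(H_{k-1})$, $\boldsymbol\gamma(C_k)$ and $\boldsymbol\gamma(S_k)$, and the vector addition in (5) reads

$$\boldsymbol\gamma(H_{k-1})+\boldsymbol\gamma(C_k)-\boldsymbol\gamma(S_k)=\boldsymbol\gamma(H_k).$$

Summing over $k=q,\dots,2$ and using $H_1=C_1$, we obtain

$$\sum_{k=1}^q\boldsymbol\gamma(C_k)-\sum_{k=2}^q\boldsymbol\gamma(S_k)=\boldsymbol\beta .$$

By (2), the left side is the mean of (6). $\square$

## 3. Results

We examine the hypotheses through exact examples. Throughout, $n=3$, the vectors $\boldsymbol z$ and $\boldsymbol\epsilon$ are independent $\mathcal N(\mathbf 0,\mathbf I_3)$, and $\boldsymbol h$ has entries $h_i=z_i^2-1$. The $j$th column of $\mathbf x$ is $\boldsymbol x_j$.

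### 3.1 The Hypotheses of Theorem 1

Take $A=\{1\}$, $B=\{2\}$, $C=\{3\}$ and $\mathbf r_{BA}=\mathbf r_{BC}=0$.

*Unconditional zero means do not suffice.* Let $\boldsymbol x_2=\boldsymbol z$ and $\boldsymbol x_1=\boldsymbol x_3=\boldsymbol h$. The residuals have mean zero, and they are independent given $\boldsymbol x_2$ because they are functions of it. For $\boldsymbol\beta=(0,0,1)'$ we have $\boldsymbol y=\boldsymbol x_1+\boldsymbol\epsilon$. Thus $\mathbb E(\hat\beta^s_1\mid\mathbf x)=1$, although $\beta_1=0$.

*The mean need not exist.* Let $\boldsymbol x_1$ have entries $z_i^3$, and let $\boldsymbol x_2,\boldsymbol x_3$ be further independent standard normal vectors. Conditions 1 and 2 hold. For $\boldsymbol\beta=\mathbf 0$ and given $\mathbf x$, the coordinate $\hat\beta^s_1$ is centered normal with standard deviation at least $\|\boldsymbol x_1\|^{-1}\ge\|\boldsymbol z\|^{-3}$. Since $\mathbb E\|\boldsymbol z\|^{-3}=\infty$, we get $\mathbb E|\hat\beta^s_1|=\infty$.

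### 3.2 Linearity on One Side of a Separator

Let $g$ be the path with cliques $\{1,2\},\{2,3\},\{3,4\}$. Put $\boldsymbol x_2=\boldsymbol h$ and $\boldsymbol x_3=\boldsymbol z$. Let $\boldsymbol x_1$ be standard normal, and let $\boldsymbol x_4=\boldsymbol w$ have independent entries equal to $1$ with probability $2/3$ and to $-2$ with probability $1/3$. Take $\boldsymbol x_1,\boldsymbol z,\boldsymbol w,\boldsymbol\epsilon$ independent. The rows of $\mathbf x$ are then i.i.d. and Markov with respect to $g$, and all the fits exist almost surely.

We have

$$\mathbb E(\boldsymbol x_1\mid\boldsymbol x_2)=\mathbb E(\boldsymbol x_3\mid\boldsymbol x_2)=\mathbb E(\boldsymbol x_4\mid\boldsymbol x_3)=\mathbf 0,$$

where the middle mean vanishes by the symmetry of $\boldsymbol z$. Moreover, $(\boldsymbol x_3,\boldsymbol x_4)\perp\boldsymbol x_1\mid\boldsymbol x_2$ and $\boldsymbol x_4\perp(\boldsymbol x_1,\boldsymbol x_3)\mid\boldsymbol x_3$. So the original Conditions 3 and 4 hold, even with conditional zero means. Our Condition 4 fails because $\mathbb E(\boldsymbol x_2\mid\boldsymbol x_3)$ is not linear.

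Nonlinear means are a familiar source of finite sample bias (Freedman, 2000), and here the bias can be computed. Take $\boldsymbol\beta=(0,1,0,0)'$, so that $\boldsymbol y=\boldsymbol h+\boldsymbol\epsilon$. Condition on $\boldsymbol w$, set $\boldsymbol u=\boldsymbol w/\|\boldsymbol w\|$, and write $\boldsymbol z=t\boldsymbol u+\boldsymbol d$. Here $t$ and $\boldsymbol d$ are independent and standard normal on $\mathbb R$ and on the plane $\boldsymbol u^\perp$, respectively. Only the fit on $\{3,4\}$ contributes to the last coordinate of (6), and it gives

$$\hat\beta^g_4=\frac1{\|\boldsymbol w\|}\left(\boldsymbol u'\boldsymbol y-t\,\frac{\boldsymbol d'\boldsymbol y}{\|\boldsymbol d\|^2}\right).$$

This has a finite mean, because $1/\|\boldsymbol d\|$ is locally integrable in the plane and the normal tails control the remaining polynomial factors. The term $\boldsymbol u'\boldsymbol y$ has mean zero. From $y_i=(tu_i+d_i)^2-1+\epsilon_i$ we get $\mathbb E(ty_i\mid\boldsymbol d,\boldsymbol w)=2u_id_i$. Rotational symmetry in the plane gives $\mathbb E(d_i^2/\|\boldsymbol d\|^2\mid\boldsymbol w)=(1-u_i^2)/2$. Therefore

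$$\mathbb E(\hat\beta^g_4\mid\boldsymbol w)=-\frac1{\|\boldsymbol w\|}\sum_{i=1}^3u_i(1-u_i^2). \tag{7}$$

Table 1. The values of (7).

| Number of entries of $\boldsymbol w$ equal to $-2$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Probability | $8/27$ | $12/27$ | $6/27$ | $1/27$ |
| $\mathbb E(\hat\beta^g_4\mid\boldsymbol w)$ | $-2/3$ | $-1/6$ | $4/27$ | $1/3$ |

Averaging over Table 1 gives $\mathbb E(\hat\beta^g_4)=-55/243$, whereas $\beta_4=0$.

## 4. Discussion

Under Condition 2, omitting $A$ shifts the coefficients of the separator by $\boldsymbol a$, omitting $C$ shifts them by $\boldsymbol c$, and omitting both shifts them by $\boldsymbol a+\boldsymbol c$. The GLSE is unbiased because these shifts cancel in (3).

Since the cancellation takes place among constant vectors, the three fits need not come from the same data. With i.i.d. observations and fits having finite means, (2) and (4) show that (3) remains unbiased when each fit uses its own sample from the population. The covariates in $A$ and $C$ then never have to be observed together.

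All the results here concern a graph fixed in advance. They make no claim about a graph selected from the data used for estimation.

## References

Aldahmani, S. (2017). *High-dimensional linear regression problems via graphical models* (PhD thesis). University of Essex.

Aldahmani, S., & Dai, H. (2015). Unbiased estimation for linear regression when $n<v$. *International Journal of Statistics and Probability, 4*(3). http://dx.doi.org/10.5539/ijsp.v4n3p61

Aldahmani, S., Dai, H., & Zhang, Q. (2019). Hybrid graphical least square estimation and its application in portfolio selection. *Statistics and Its Interface, 12*, 631–645.

Cheng, C., Cheng, G., & Duchi, J. (2023). Collaboratively learning linear models with structured missing data. arXiv:2307.11947.

Cochran, W. G. (1938). The omission or addition of an independent variate in multiple linear regression. *Supplement to the Journal of the Royal Statistical Society, 5*, 171–176.

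Cox, D. R. (2007). On a generalization of a result of W. G. Cochran. *Biometrika, 94*, 755–759.

Freedman, D. A. (2000). *An example where OLS is biased and the conventional variance estimator is wrong*. Notes for Statistics 215, University of California, Berkeley.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Wiesel, A., Eldar, Y. C., & Hero, A. O. (2010). Covariance estimation in decomposable Gaussian graphical models. *IEEE Transactions on Signal Processing, 58*, 1482–1492.
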